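\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,framed}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\hatx}{\hat{\mathbf{x}}}
\newcommand{\DMA}{\mathcal{D}_{MA}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\mainmatter
\title{Profiling Microbial Communities at the Optimal Rate using Read Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how accurately species frequencies can be recovered from $R$ sequencing reads of length $L$ and a reference database. Zuk et al.\ proved that least squares has squared Mahalanobis error $O(1/R)$, and asked for bounds that benefit from sparsity without assuming incoherence. For their model of uniformly sampled reads we obtain the rate $(1+H)/(LR)+\gamma/R$, once the depth exceeds a threshold set by the gene length. Here $H$ is the Shannon diversity of the community, and $\gamma$ is the fraction of reads affected by repeats or inconsistent sequence ends. The rate depends neither on the size of the database nor on its coherence, and $H\le\log k$ when $k$ species are present. It is attained by convex optimization. We give a matching lower bound, and show that least squares can lose a factor of order $L$.
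\end{abstract}

\section{Introduction}

The composition of a microbial sample is commonly inferred by sequencing a marker gene, such as 16S rRNA, and comparing the reads with a database. Related species share long stretches of the gene, so a read rarely reveals its source and the frequencies have to be estimated jointly. Zuk, Amir, Zeisel, Shamir and Shental \cite{zuk} formalized this task as the Microbial Community Reconstruction (\textbf{MCR}) problem. Their main error bound says that least squares has Mahalanobis error $O(R^{-1/2})$ for every database. They left open whether it can be improved by using the sparsity or the frequency profile of the community, and pointed out that the incoherence conditions of compressed sensing fail for sequence databases.

Mixtures of $N$ known distributions have been studied in depth. For squared $l_2$ loss and bounded densities, the optimal rate is $N/R$ when $N\le\sqrt R$ \cite{rt}, and $\sqrt{\log(eN/\sqrt R)/R}$ for larger $N$ \cite{bellec}. The optimal Kullback--Leibler rate without boundedness was found recently \cite{compton}. With $k$ active components there are squared error bounds that grow linearly in $k$, both for maximum likelihood under conditioning assumptions \cite{ds,bing} and for mirror averaging without them \cite{dt}. Numerically computable risk bounds for arbitrary matrices are developed in \cite{jn26}. None of these results uses the fact that reads are overlapping windows of strings. Genome assemblers do use this fact, as conservation of flow in an overlap or de Bruijn graph \cite{mb,steyaert}, but we know of no error rate derived from it.

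In this paper we show that overlaps reduce the squared error by a factor of order $L/(1+H)$, apart from the contribution of reads that we call irregular. Informally, a run of consecutive reads can be estimated for the price of one, provided that the community does not branch much along the run. The entropy $H$ limits the amount of branching. We prove that the resulting rate is optimal, that least squares does not attain it, and that a version of it survives substitution errors.

Several of our tools are borrowed. Designing a linear estimator by convex programming follows \cite{jn09,arora}. Our maximal inequality is a variant of Chung's lemma \cite{chung}, and confidence is amplified by the median device of \cite{ny}. The scarcity of branching after long contexts has a combinatorial counterpart in string indexing \cite{kmp}.

\section{The MCR Problem Formulation}

The database consists of strings $S_1,\dots,S_N$ over $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$, of lengths $n_j>L\ge4$. We put $n=\max_j n_j$ and $m_j=n_j-L+1$. The substring of a string $X$ from position $i$ to $i'$ is $X[i:i']$, and {\it window} $t$ of $X$ is $X[t:t+L-1]$. A {\it database read} is a word that is a window of some $S_j$. Logarithms are natural, $\norm{\cdot}$ is the Euclidean norm, and $c,C$ denote positive absolute constants.

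\subsection{Probabilistic Model}

We use the basic model of \cite{zuk}. The unknown vector $\bx$ lies in the simplex $\Delta_N$. Each of $R$ independent reads is obtained by choosing species $j$ with probability $x_j$, and then a uniformly random window of $S_j$. A read therefore has distribution $\bp=A\bx$, where
\begin{equation}
A_{rj}=\frac{\#\{t:\ S_j[t:t+L-1]=r\}}{m_j}
\label{eq:A}
\end{equation}
and $r$ ranges over the database reads. The vector of observed read frequencies is $\by$. The {\it Shannon diversity} is $H(\bx)=\sum_j x_j\log(1/x_j)$.

\subsection{Metrics and the Known Bound}

The two metrics are $\DMA(\hatx,\bx)=\norm{A(\hatx-\bx)}$, the Mahalanobis distance with weight matrix $A^\top A$, and $\mathcal D_{l_2}(\hatx,\bx)=\norm{\hatx-\bx}$. Let $\hatx_{LS}$ minimize $\norm{A\bx'-\by}$ over $\bx'\in\Delta_N$. Proposition 4 of \cite{zuk} states that, with probability at least $1-\delta$,
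\begin{equation}
\DMA(\hatx_{LS},\bx)\le\frac{2+\sqrt{\log(1/\delta)}}{\sqrt R},\qquad
\mathcal D_{l_2}(\hatx_{LS},\bx)\le\frac{2+\sqrt{\log(1/\delta)}}{\sqrt{R\,\lambda_{\min}(A^\top A)}}.
\label{eq:old}
\end{equation}

\section{Regular Reads}

Overlaps are not always informative. If the database consists of $\mathtt{GG}\cdots\mathtt G$ and $\mathtt{TT}\cdots\mathtt T$, the problem is to estimate the bias of a coin, and (\ref{eq:old}) has the right order. Our bounds measure such degeneracy by one parameter.

Fix an integer $s\ge1$ with $4s\le L$ and $2s\le\min_j m_j$. The main case is $s=\lfloor L/4\rfloor$, which is allowed whenever all $n_j\ge 3L/2$. A {\it seed} is a word of length $\ell=L-2s$, so it is at least half as long as a read.

\begin{definition}
A database read $w$ is regular if the following holds for every $0\le o\le 2s$. Each $S_j$ containing the seed $w[o+1:o+\ell]$ contains it exactly once, with at least $o$ letters before it and at least $2s-o$ letters after it. The irregular mass of $\bx$ is $\gamma(\bx)=\sum_{w\ \mathrm{irregular}}p_w$.
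\end{definition}

In other words, aligning a regular read to a sequence through a shared seed can be done in only one way, and the read does not hang over an end.

\begin{remark}
Regularity allows sequences to be nearly identical, and allows $A$ to be rank deficient. Suppose that no sequence repeats a seed. Suppose also that when two sequences share a seed, its distances from their left ends differ by at most $d$, and likewise for the right ends. Then only the first and last $d$ windows of a sequence can be irregular, so $\gamma(\bx)\le 2d/\min_j m_j$. In particular, $\gamma\equiv0$ if the sequences have equal lengths and every seed determines its position.
\label{rem:aligned}
\end{remark}

\section{Reconstruction Error}

Our main result applies to every database. All proofs are in the Appendix.

\begin{proposition}
Let $R\ge1$ and $\delta\in(0,1)$. Put $\Lambda=1$ if $R\ge n^{3/2}(1+\log(1/\delta))$, and $\Lambda=\log n$ otherwise. Define
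\[
\Psi(\bx)=\frac{\Lambda+H(\bx)}{s}+\gamma(\bx).
\]
For every $\bx\in\Delta_N$, the estimator $\hatx$ of Section \ref{sec:alg} satisfies both of the following with probability at least $1-\delta$.
\begin{enumerate}
\item In the Mahalanobis distance,
\[
\DMA(\hatx,\bx)\le C\sqrt{\Psi(\bx)}\;\frac{2+\sqrt{\log(1/\delta)}}{\sqrt R}.
\]
\item In the $l_2$ distance, if $\lambda_{\min}(A^\top A)>0$,
\[
\mathcal D_{l_2}(\hatx,\bx)\le C\sqrt{\Psi(\bx)}\;\frac{2+\sqrt{\log(1/\delta)}}{\sqrt{R\,\lambda_{\min}(A^\top A)}}.
\]
\end{enumerate}
\label{prop:main}
\end{proposition}

Both bounds in (\ref{eq:old}) are thus multiplied by $C\sqrt{\Psi(\bx)}$. Take $s=\lfloor L/4\rfloor$, $\gamma=0$ and $\Lambda=1$. For a community of $k\ge2$ species, the squared Mahalanobis error at fixed confidence is
\[
O\Big(\frac{\log k}{LR}\Big)\qquad\text{instead of}\qquad O\Big(\frac1R\Big),
\]
however large the database is. The estimator is given neither $k$ nor $H(\bx)$. For a gene of $1500$ bases, $n^{3/2}$ is about $6\times10^4$.

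To compare with general mixture bounds, suppose also that all $m_j$ equal $m=O(L)$. In units of $1/m$, the squared error bounds of \cite{rt,bellec} are $N/R$ and roughly $\sqrt{\log N/R}$, and the sparse bounds are at least $k/R$. Ours is $(1+H(\bx))/R$. The dependence on $k$ drops from linear to logarithmic, and even dense communities are estimated at rate $\log N/R$. When $m/L$ is very large, the general bounds can still be the smaller ones.

The dependence on $k$, $L$, $\gamma$ and $R$ cannot be improved.

\begin{proposition}
Let $4\le k\le2^{L/8}$, $2L\le n\le 2^{L/8}$ and $s=\lfloor L/4\rfloor$. There is a database of sequences of length $n$ with the following property. For every $g\in[0,1]$, every $R\ge kn$ and every estimator $\hatx$, some $\bx$ with at most $k$ non-zero entries and $\gamma(\bx)\le g$ satisfies
\[
\Pr\Big(\DMA(\hatx,\bx)^2\ge\frac cR\Big(\frac{\log k}{L}+g\Big)\Big)\ge\frac14 .
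\]
\label{prop:lower}
\end{proposition}

The gain also cannot be obtained by a finer analysis of least squares.

\begin{proposition}
Let $2L\le n\le2^{L/8}$ and $s=\lfloor L/4\rfloor$. There is a database of at most $2n$ sequences of length $n$, with all reads regular, and a vector $\bx$ with $H(\bx)\le1$, such that
\[
\liminf_{R\to\infty}R\,\E\,\DMA(\hatx_{LS},\bx)^2\ge\frac1{16},\qquad
\limsup_{R\to\infty}R\,\E\,\DMA(\hatx,\bx)^2\le\frac CL .
\]
Here $\hatx$ is the estimator of Section \ref{sec:alg} with a single block.
\label{prop:ls}
\end{proposition}

Finally, suppose that each base of each read is independently replaced by a uniformly random letter, with known probability $\eta$. The sampling matrix becomes $Q_\eta A$, where $Q_\eta$ is the $4^L\times4^L$ matrix of this channel and $A$ is padded with zero rows. The improvement persists when a read carries $O(1)$ errors on average.

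\begin{proposition}
If all database reads are regular and $\eta\le1/2$, there is an estimator such that for all $R$ and all $\bx\in\Delta_N$,
\[
\E\norm{Q_\eta A(\hatx-\bx)}^2\le\E\norm{A(\hatx-\bx)}^2\le Ce^{5\eta L}\,\frac{\log(Nn)}{sR}.
\]
\label{prop:noise}
\end{proposition}

\section{Filter-and-Project Algorithm}
\label{sec:alg}

The algorithm removes noise from the read frequencies before fitting the mixture. For a set $\cW$ of regular reads, let $A_\cW$ consist of the rows of $A$ indexed by $\cW$. A {\it filter} for $\cW$ is a matrix $U$ with $UA=A_\cW$. Its costs are
\[
c_j(U)=\sum_r A_{rj}\norm{U\ve_r}^2,\qquad c_\bx(U)=\sum_jx_jc_j(U)=\sum_rp_r\norm{U\ve_r}^2,
\]
where $\ve_r$ is a standard basis vector. Applied to the frequencies of $T$ reads, a filter estimates $(p_w)_{w\in\cW}$ without bias and with total variance at most $c_\bx(U)/T$. We choose $\cW$ from one part of the data, choose a cheap filter from a second part, and apply it to a third.

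\begin{framed}
\noindent{\bf Box 1: Filter-and-Project Reconstruction}

\noindent{\bf Input:} the database, $R$ reads, $s$ and $\delta$. {\bf Output:} $\hatx$.

\noindent Set $B=\lceil8\log(1/\delta)\rceil$ and $T=\lfloor R/(3B)\rfloor$. If $T=0$, go to step 5 with $\bz=0$. Otherwise set $J=4\log(LT)$, form $B$ disjoint blocks of $3T$ reads, and run steps 1--3 on each block.
\begin{enumerate}
\item Screen. Let $\cW$ consist of the regular reads whose first $\lceil L/2\rceil$ letters and last $\lceil L/2\rceil$ letters each occur as a substring of one of the first $T$ reads.
\item Design. Let $\by'$ be the frequencies of the next $T$ reads. Find a filter $\hat U$ for $\cW$ that minimizes $\sum_ry'_r\norm{U\ve_r}^2$ subject to $c_j(U)\le2700J/s$ for all $j$.
\item Filter. Let $\by''$ be the frequencies of the last $T$ reads. Set $z_w=(\hat U\by'')_w$ for $w\in\cW$, $z_w=y''_w$ for irregular $w$, and $z_w=0$ otherwise.
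\item Select. For each block estimate, find the smallest ball centered at it that contains more than half of the block estimates. Let $\bz$ be the estimate with the smallest radius.
\item Project. Output a minimizer $\hatx$ of $\norm{A\bx'-\bz}$ over $\bx'\in\Delta_N$.
\end{enumerate}
\end{framed}

We prove below that step 2 is always feasible. There are at most $Nn$ database reads, so steps 2 and 5 are convex programs of polynomial size.

\section{Discussion}

We determined the worst-case Mahalanobis error of the \textbf{MCR} problem in terms of sparsity, read length and irregular mass. At fixed confidence and for $R\ge C\max(kn,n^{3/2})$, the upper and lower bounds agree up to constants throughout the range of Proposition \ref{prop:lower}. For regular reads, accuracy is governed by the number of sequenced bases $LR$ and by the Shannon diversity.

The improvement is in the rate. Our constants are large, and do not certify a numerical gain over (\ref{eq:old}) at $L=100$. We have not implemented the algorithm or measured $\gamma$ on real databases. We also do not claim that the $l_2$ bound or the dependence on $\delta$ is optimal. It remains open whether one can take $\Lambda=1$ at every depth, and whether maximum likelihood attains the same rate.

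\begin{thebibliography}{99}
\bibitem{arora} Arora, S., Ge, R., Koehler, F., Ma, T., Moitra, A.: Provable algorithms for inference in topic models. ICML (2016)
\bibitem{bellec} Bellec, P.C.: Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. arXiv:1705.10696 (2017)
\bibitem{bing} Bing, X., Bunea, F., Strimas-Mackey, S., Wegkamp, M.: Likelihood estimation of sparse topic distributions in topic models and its applications to Wasserstein document distance calculations. arXiv:2107.05766 (2021)
\bibitem{chung} Chung, K.L.: A note on the ergodic theorem of information theory. Ann. Math. Statist. 32 (1961)
\bibitem{compton} Compton, S., Lugosi, G., Mourtada, J., Qian, J., Zhivotovskiy, N.: Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142 (2026)
\bibitem{ds} Dalalyan, A.S., Sebbar, M.: Optimal Kullback--Leibler aggregation in mixture density estimation by maximum likelihood. arXiv:1701.05009 (2017)
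\bibitem{dt} Dalalyan, A.S., Tsybakov, A.B.: Mirror averaging with sparsity priors. Bernoulli 18 (2012)
\bibitem{jn09} Juditsky, A., Nemirovski, A.: Nonparametric estimation by convex programming. Ann. Statist. 37 (2009)
\bibitem{jn26} Juditsky, A., Nemirovski, A.: Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182 (2026)
\bibitem{kmp} K\"arkk\"ainen, J., Manzini, G., Puglisi, S.J.: Permuted longest-common-prefix array. CPM (2009)
\bibitem{mb} Medvedev, P., Brudno, M.: Maximum likelihood genome assembly. J. Comput. Biol. 16 (2009)
\bibitem{ny} Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{rt} Rigollet, P., Tsybakov, A.B.: Linear and convex aggregation of density estimators. Math. Methods Statist. 16 (2007)
\bibitem{sion} Sion, M.: On general minimax theorems. Pacific J. Math. 8 (1958)
\bibitem{steyaert} Steyaert, A., Audenaert, P., Fostier, J.: Accurate determination of node and arc multiplicities in de Bruijn graphs using conditional random fields. BMC Bioinformatics 21, 402 (2020)
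\bibitem{tsy} Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
\bibitem{zuk} Zuk, O., Amir, A., Zeisel, A., Shamir, O., Shental, N.: Accurate profiling of microbial communities from massively parallel sequencing using convex optimization. arXiv:1309.6919 (2013)
\end{thebibliography}

\newpage
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\renewcommand{\thesection}{\Alph{section}}

\subsection{Constructing Filters from Overlaps}

A {\it weighted family} is a finite list of strings $X$, each of length at least $L$, with weights $\omega_X>0$. The strings need not belong to the database. Each occurrence of a word in $X$ receives weight $\omega_X$, and $\mu(v)$ is the total weight of the occurrences of the word $v$. A {\it random occurrence} of $v$ is drawn proportionally to weight. For the family $(S_j)$ with weights $\omega_j=x_j/m_j$ (zero weights omitted), we have $\mu(r)=p_r$ for every database read $r$.

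The first lemma estimates up to $s$ consecutive windows, at a total cost that does not grow with their number.

\begin{lemma}
Let $W$ be a string with windows $w_1,\dots,w_h$, where $h\le s$ and $w_1,w_h$ are regular. Call $u=W[h:L]$ its core. There is a map $\bg$ from database reads to $\mathbb R^h$ such that
\[
\sum_rA_{rj}\,g_t(r)=A_{w_t,j}\quad\text{for all }j,t,\qquad\quad
\sum_r\mu(r)\norm{\bg(r)}^2\le16\,\mu(u)
\]
for every weighted family. Here $A_{w,j}=0$ if $w$ is not a database read.
\label{lem:run}
\end{lemma}

\begin{proof}
Consider a string $Y$ with a marked occurrence of $u$. Number its positions so that this occurrence occupies $h,\dots,L$, and compare $Y$ with $W$ wherever both are defined. Let $a(Y)$ be the last mismatch position before $h$, or $0$ if there is none. Let $b(Y)$ be the least $t\ge2$ with a mismatch at position $t+L-1$, or $h+1$ if there is none. Associate with $Y$ the four integer intervals
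\[
[1,h],\qquad[1,a(Y)],\qquad[b(Y),h],\qquad[b(Y),a(Y)],
\]
with signs $+,-,-,+$. Empty intervals are discarded.

The core contains a seed, and this seed lies in both $w_1$ and $w_h$. By regularity, an $S_j$ that contains $u$ contains it once and covers all of the positions $1,\dots,L+h-1$. In particular, a database read $r$ contains $u$ at most once. Set $\bg(r)=0$ if it does not contain $u$. Otherwise set $\bg(r)=\sum_I\pm\mathbf 1_I/|I|$, summed over the intervals associated with $r$.

Suppose that $r$ is the window of $Y$ starting at position $i\in[1,h]$. Then $a(r)=a(Y)$ if $i\le a(Y)$, and $a(r)=0$ otherwise. Likewise $b(r)=b(Y)$ if $i\ge b(Y)$, and $b(r)=h+1$ otherwise. Hence
\begin{equation}
\bg(r)=\sum_{I\ni i}\pm\frac{\mathbf 1_I}{|I|},
\label{eq:g}
\end{equation}
where the sum now runs over the intervals associated with $Y$.

If $S_j$ does not contain $u$, both sides of the first claim vanish. Otherwise take $Y=S_j$ and sum (\ref{eq:g}) over $i=1,\dots,h$. The result is $\sum_I\pm\mathbf 1_I$. By inclusion--exclusion, its $t$-th entry is the indicator of $a(Y)<t<b(Y)$. This condition says exactly that the window of $Y$ at position $t$ equals $w_t$. No other window of $S_j$ can equal $w_t$, because $u$ occurs once. Dividing by $m_j$ gives the first claim.

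For the second claim, fix an occurrence of $u$ in a string $Y$ of the family. By (\ref{eq:g}) and the Cauchy--Schwarz inequality, the sum of $\norm{\bg(r)}^2$ over the windows that contain this occurrence and are database reads is at most $4\sum_I\sum_{i\in I}1/|I|\le16$. Sum over the occurrences of $u$ with their weights. \qed
\end{proof}

To choose the runs, we must control the probability of a letter given contexts of all lengths at once. Put $\varphi(y)=y(1+\log(1/y))$. This function is increasing, concave and subadditive on $[0,1]$.

\begin{lemma}
Let $\xi$ be a random variable with finitely many values and entropy $H$. Let $(\mathcal F_i)$ be a finite filtration, and $Z_i(a)=\Pr(\xi=a\mid\mathcal F_i)$. Then $\E\max_i\log(1/Z_i(\xi))\le4H$.
\label{lem:max}
\end{lemma}

\begin{proof}
Write $\pi_a=\Pr(\xi=a)$ and $B_a(y)=\{\min_iZ_i(a)<y\}$. The expectation equals $\sum_aI_a$, where
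\[
I_a=\int_0^1\Pr(\xi=a,\,B_a(y))\,\frac{dy}{y}.
\]
Stopping the martingale $Z_i(a)$ when it first falls below $y$ gives $\Pr(\xi=a,B_a(y))\le y\Pr(B_a(y))$. Thus $I_a\le\int_0^1\min(1,\pi_a/y)\,dy=\varphi(\pi_a)$.

Let $a^*$ be a most likely value. Doob's inequality for $1-Z_i(a^*)$ gives $\Pr(B_{a^*}(y))\le(1-\pi_{a^*})/(1-y)$. Therefore
\[
I_{a^*}\le\varphi(1-\pi_{a^*})\le\sum_{a\ne a^*}\varphi(\pi_a).
\]
Finally, $\sum_{a\ne a^*}\varphi(\pi_a)\le1-\pi_{a^*}+H\le2H$, since $1-\pi_{a^*}\le\log(1/\pi_{a^*})\le H$. \qed
\end{proof}

Now fix a set $\cW$ of regular reads, and let $\cV$ be the set of all substrings of its members. The {\it left flank} of an occurrence of a seed $v$ is the longest word $f$ of at most $s$ letters that immediately precedes the occurrence and satisfies $fv\in\cV$. It is empty if there is no such word. Right flanks are defined symmetrically. For a weighted family put
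\[
M=\sum_{|v|=\ell}\mu(v),\qquad
\cE^-=\sum_{|v|=\ell}\mu(v)\,H(\text{left flank of a random occurrence of }v).
\]
Define $\cE^+$ in the same way from right flanks, and let $\cE=\cE^-+\cE^+$.

\begin{lemma}
For every weighted family there is a filter $U$ for $\cW$ with
\[
\sum_r\mu(r)\norm{U\ve_r}^2\le\frac{16e\,(M+4\cE)}{s}.
\]
\label{lem:filter}
\end{lemma}

\begin{proof}
{\it Step 1: one letter.} The {\it left symbol} of an occurrence of a word $v$ is the preceding letter $a$ if it exists and $av\in\cV$, and is a blank otherwise. Let
\[
\cH_i=\sum_{|v|=i}\mu(v)\,H(\text{left symbol of a random occurrence of }v).
\]
The set $\cV$ is closed under taking substrings. Hence words $v\notin\cV$ contribute nothing, and a left flank is revealed by reading left symbols until a blank appears or $s$ letters have been read. The chain rule gives $\cE^-=\sum_{i=\ell}^{\ell+s-1}\cH_i$.

For a letter $b$, the left symbol of an occurrence of $vb$ is determined by the word $vb$ and the left symbol of the corresponding occurrence of $v$. Applying a function does not increase entropy, and neither does conditioning on the letter after $v$ (or on its absence). So $\cH_{i+1}\le\cH_i$. Since $\ell+s=L-s$, we obtain $\cH_{L-s}\le\cE^-/s$.

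{\it Step 2: surprises.} Let $X$ have $m_X$ windows. For $1\le t<m_X$ define
\begin{align*}
\sigma^-_t(X)&=\mathbf 1_{\{X[t:t+L-s]\in\cV\}}\max_{L-s\le i<L}\log\frac{\mu(X[t+1:t+i])}{\mu(X[t:t+i])},\\
\sigma^+_t(X)&=\mathbf 1_{\{X[t+s:t+L]\in\cV\}}\max_{L-s\le i<L}\log\frac{\mu(X[t+L-i:t+L-1])}{\mu(X[t+L-i:t+L])}.
\end{align*}
Both are non-negative. For each word $v$ of length $L-s$, apply Lemma \ref{lem:max} to the left symbol of a random occurrence of $v$. Let the filtration reveal the following letters one at a time, with an end marker once the string is exhausted. If $av\in\cV$ and the letters $v'$ have been revealed, the conditional probability of the symbol $a$ is $\mu(avv')/\mu(vv')$. Summing over $v$, and arguing symmetrically on the right, we get
\begin{equation}
\sum_X\omega_X\sum_t\big(\sigma^-_t(X)+\sigma^+_t(X)\big)\le4\cE/s.
\label{eq:surprise}
\end{equation}

{\it Step 3: runs.} In each $X$, group the windows $t$ by the integer part of
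\[
\Phi_t=\sum_{i<t}(\sigma_i^-+\sigma_i^++1/s).
\]
The groups are intervals. Discard those with no window in $\cW$, and trim each remaining group so that its first and last windows are in $\cW$. Call the resulting intervals {\it runs}. Since $M=\sum_X\omega_X(m_X+2s)$, eq.~(\ref{eq:surprise}) gives
\begin{equation}
\sum_X\omega_X\,\#\{\text{runs of }X\}\le\sum_X\omega_X(1+\Phi_{m_X})\le(M+4\cE)/s.
\label{eq:runs}
\end{equation}

A run $[t_0,t_1]$ has $\Phi_{t_1}-\Phi_{t_0}<1$, so it has at most $s$ windows. Lemma \ref{lem:run} applies to it, with core $u=X[t_1:t_0+L-1]$. For $t_0\le i<t_1$, the word $X[i:i+L-s]$ lies in window $t_0$ and $X[i+s:i+L]$ lies in window $t_1$. So the indicators in $\sigma_i^-$ and $\sigma_i^+$ equal one.

Window $t$ of the run is built from $u$ by adding positions $t_1-1,\dots,t$ on the left and then $t_0+L,\dots,t+L-1$ on the right. Each addition extends a word whose length is between $L-s$ and $L-1$. Telescoping gives
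\begin{equation}
\log\frac{\mu(u)}{\mu(X[t:t+L-1])}\le\sum_{i=t}^{t_1-1}\sigma^-_i+\sum_{i=t_0}^{t-1}\sigma_i^+<1.
\label{eq:core}
\end{equation}

{\it Step 4: averaging.} Every occurrence of a word $w\in\cW$ is a window of exactly one run. Lemma \ref{lem:run} attaches to it a row vector $(g_t(r))_r$ whose product with $A$ is row $w$ of $A$. Let row $w$ of $U$ be the average of these vectors over the occurrences of $w$, with weights $\omega_X/\mu(w)$. If $\mu(w)=0$, use $\ve_w^\top$, which costs nothing. Then $U$ is a filter.

By (\ref{eq:core}), each averaging weight is at most $e\,\omega_X/\mu(u)$, where $u$ is the core of the run. Jensen's inequality now gives
\[
\sum_r\mu(r)\norm{U\ve_r}^2\le\sum_X\ \sum_{\text{runs of }X}\frac{e\,\omega_X}{\mu(u)}\sum_r\mu(r)\norm{\bg(r)}^2.
\]
By Lemma \ref{lem:run}, each run of $X$ contributes at most $16e\,\omega_X$. Eq.~(\ref{eq:runs}) completes the proof. \qed
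\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

\begin{proof}
Write $H=H(\bx)$, $\gamma=\gamma(\bx)$ and $\omega_j=x_j/m_j$. Projection onto the convex set $A\Delta_N$, which contains $\bp$, gives $\DMA(\hatx,\bx)\le\norm{\bz-\bp}$. Also $\DMA^2\ge\lambda_{\min}(A^\top A)\mathcal D_{l_2}^2$. It therefore suffices to bound $\norm{\bz-\bp}$.

A regular read has $p_w\le1/(2s)$, so $\norm{\bp}^2\le1/(2s)+\gamma\le\Psi(\bx)$. This settles the case $T=0$, in which $R<24(1+\log(1/\delta))$. From now on $T\ge1$, and so
\begin{equation}
T\ge\frac{R}{48(1+\log(1/\delta))}.
\label{eq:T}
\end{equation}
We first analyze one block.

{\it Step 1: flank entropy.} Condition on $\cW$, which has at most $(LT)^2$ members. A left or right flank of a given seed takes at most $1+|\cV|\le(LT)^4=e^J$ values. The family $(S_j,\omega_j)$ has $M=\sum_j\omega_j(m_j+2s)\le2$, and hence $\cE\le4J$. The same holds for any other vector in $\Delta_N$.

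We also bound $\cE$ in terms of $H$. If no database sequence repeats the seed $v$, the flank of an occurrence of $v$ is determined by the species. By Gibbs' inequality, the contribution of $v$ to $\cE^-$ is then at most $\sum_{j:\,v\text{ in }S_j}\omega_j\log(1/x_j)$. These contributions sum to at most $2H$.

A database read that contains any other seed is irregular. Assign the seed at position $i$ of $S_j$ to window $i$ if $i\le m_j$, and to window $i-2s$ otherwise. The assigned window contains the seed, and each window is used at most twice. So the remaining seeds have total weight at most $2\gamma$, and each has at most $5^s$ left flanks. Adding the right flanks gives $\cE\le4H+4s\gamma\log5$. Consequently
\[
\cE\le4F,\qquad\text{where }F=\min(J,\ 1+H+2s\gamma)\ge1.
\]

{\it Step 2: a good feasible filter.} Let $\lambda=F/J\le1$ and $\bx'\in\Delta_N$. Form the family that lists each $S_j$ twice, with weights $x_j/m_j$ and $\lambda x'_j/m_j$. It has $M\le4$. Revealing which of the two lists an occurrence comes from costs at most $\log2$ in entropy. Its flank entropy is therefore at most $4F+4\lambda J+8\log2\le14F$. Lemma \ref{lem:filter} gives
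\[
\inf_U\big(c_\bx(U)+\lambda c_{\bx'}(U)\big)\le16e(4+56F)/s\le2700F/s.
\]
The expression in parentheses is continuous, convex in the filter $U$, and affine in $\bx'$, which ranges over a compact convex set. Under these conditions the minimax theorem \cite{sion} allows $\inf_U$ and $\max_{\bx'}$ to be exchanged. The outer infimum is attained because $\max_jc_j$ is coercive. We obtain a filter $U^*$, depending only on $\bx$ and $\cW$, with
\[
c_\bx(U^*)\le2700F/s,\qquad\max_jc_j(U^*)\le2700J/s.
\]
In particular, the design step is feasible.

{\it Step 3: the designed filter.} Put
\[
\tau=\frac{n\log n}{T},\qquad\varepsilon=\sum_j\min(x_j,\tau).
\]
Call species $j$ {\it undersampled} if $y'_r<p_r/2$ for some window $r$ of $S_j$. Every such window has $p_r\ge\omega_j$. By the Chernoff bound, $j$ is undersampled with probability at most $\min(1,m_je^{-T\omega_j/8})$. Since $y\min(1,me^{-y})\le1+\log m$ for $y\ge0$, the expected total frequency of undersampled species is at most $16\varepsilon$.

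Separating these species from the others gives
\[
c_\bx(\hat U)\le2\sum_ry'_r\norm{\hat U\ve_r}^2+\frac{2700J}{s}\sum_{j\text{ undersampled}}x_j.
\]
The first sum does not decrease if $\hat U$ is replaced by $U^*$, and its expectation is then $c_\bx(U^*)$. Hence
\begin{equation}
\E\,c_\bx(\hat U)\le C(F+\varepsilon J)/s.
\label{eq:design}
\end{equation}

{\it Step 4: reads lost in screening.} Let $w$ be regular, with $p_w>0$. For each $S_j$ containing $w$, let $t_j$ be its unique position there. Summing over these $j$, put $\alpha_w=\sum_j\omega_j\min(t_j,s)$. A read taken from such an $S_j$ at a position in $(t_j-s,t_j]$ contains the first half of $w$. So screening misses the first half with probability at most $e^{-T\alpha_w}$.

The Cauchy--Schwarz inequality gives $p_w^2\le\alpha_w\sum_j\omega_j/\min(t_j,s)$. Using $ye^{-y}\le e^{-y/2}$ and $\alpha_w\ge\omega_j$, we find
\[
p_w^2e^{-T\alpha_w}\le\frac1T\sum_j\frac{\omega_je^{-T\omega_j/2}}{\min(t_j,s)}.
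\]
Now sum over $w$. We have $\sum_{t\le m_j}1/\min(t,s)\le m_j(2+\log s)/s$ and $x_je^{-T\omega_j/2}\le\min(x_j,\tau)$. The second half of $w$ is treated symmetrically, so
\begin{equation}
\E\sum_{w\text{ regular},\,w\notin\cW}p_w^2\le\frac{2\varepsilon(2+\log s)}{sT}\le\frac{C\varepsilon J}{sT}.
\label{eq:screen}
\end{equation}

{\it Step 5: rare species.} We claim that $\varepsilon J\le C(\Lambda+H)$. If $\tau<1$, then $\min(x_j,\tau)\log(1/\tau)\le\varphi(x_j)$. This is immediate for $x_j\le\tau$, and follows from the monotonicity of $\varphi$ for $x_j>\tau$. Hence, for every $\tau$,
\[
\varepsilon\log_+(1/\tau)\le1+H.
\]
We always have $\log(LT)\le3\log n+\log_+(1/\tau)$. When $\Lambda=1$, eq.~(\ref{eq:T}) gives $T\ge n^{3/2}/48$. Then $\tau\le CT^{-1/4}$, and so $\log(LT)\le C(1+\log_+(1/\tau))$. Since $\varepsilon\le1$, the claim follows in both cases.

{\it Step 6: conclusion.} Given the first $2T$ reads, the coordinates in $\cW$ contribute at most $c_\bx(\hat U)/T$ to the mean squared error of the block estimate. The irregular coordinates contribute at most $\gamma/T$. With (\ref{eq:design}), (\ref{eq:screen}) and Step 5, each block estimate $\bz^{(i)}$ satisfies
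\begin{equation}
\E\norm{\bz^{(i)}-\bp}^2\le C\Psi(\bx)/T.
\label{eq:block}
\end{equation}
By Markov's inequality, it is within $\rho=2\sqrt{C\Psi(\bx)/T}$ of $\bp$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the blocks have this property, except with probability $e^{-B/8}\le\delta$. In that case the selected ball has radius at most $2\rho$ and contains one of these estimates. Thus $\norm{\bz-\bp}\le3\rho$, and (\ref{eq:T}) finishes the proof. \qed
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
{\it The database.} Let $d=\lfloor\log_2k\rfloor-1$ and $m=n-L+1$. Call a position $t\le n$ a {\it site} if $(t-1)\bmod(L-1)<d$. Any $L-1$ consecutive positions contain exactly $d$ sites.

We need a template with a star at every site and letters $\mathtt A,\mathtt C$ elsewhere, whose substrings of length $\lceil L/2\rceil$ are all distinct. Choose the letters uniformly at random. Two substrings can agree only if their stars coincide and at least $L/2-d\ge3L/8$ pairs of letters agree. Taken from left to right, each pair involves a new letter. So they agree with probability at most $2^{-3L/8}$. As $n^22^{-3L/8}<1$, such a template exists.

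The database consists of all ways of filling the sites with $\mathtt G$ or $\mathtt T$, together with the two constant sequences $\mathtt G^n$ and $\mathtt T^n$. A seed of a filled template determines its position and occurs in neither constant sequence. Hence all reads of the filled templates are regular.

{\it A cube of sparse communities.} Let $I$ be the number of sites in $[1,m]$, so that $I\ge dm/L$. The sites are $t_1<\dots<t_{I+d}$, and $t_{i+d}=t_i+L-1$. Encode their letters by $b_i\in\{\pm1\}$. Let $\chi$ assign a sign to every pair $(i,u)$ with $i\le I$ and $u\in\{\pm1\}^{d-1}$. There are $q=2^{d-1}I$ such pairs. Let $\nu_\chi$ be uniform on the $2^d$ sequences that satisfy
\[
b_{i+d}=\chi(i,b_{i+1},\dots,b_{i+d-1})\,b_i\qquad(1\le i\le I).
\]
For $0<\rho\le1/2$ set $\bx_\chi=\frac{1+\rho}2\nu_\chi+\frac{1-\rho}2\nu_{-\chi}$. This vector has $2^{d+1}\le k$ non-zero entries, and $\gamma(\bx_\chi)=0$.

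Each step of the recursion is a bijection of $\{\pm1\}^d$, so any $d$ consecutive signs are uniformly distributed. A window that does not start at a site contains $d$ sites, and its law does not depend on $\chi$. The read at $t_i$ with signs $(b_i,u,b_{i+d})$ has probability
\[
\frac\theta4\big(1+\rho\,\chi(i,u)\,b_ib_{i+d}\big),\qquad\theta=\frac{2^{1-d}}m .
\]
Different pairs $(i,u)$ govern disjoint sets of reads. Writing $\mathrm{Ham}$ for Hamming distance, we get
\begin{equation}
\norm{A\bx_\chi-A\bx_{\chi'}}^2=\theta^2\rho^2\,\mathrm{Ham}(\chi,\chi').
\label{eq:ham}
\end{equation}

Take $\rho^2=1/(24R\theta)$. This is at most $1/4$, since $\theta\ge4/(km)$ and $R\ge kn$. For neighboring $\chi,\chi'$, the Kullback--Leibler divergence between the two samples is
\[
R\theta\rho\log\frac{1+\rho}{1-\rho}\le3R\theta\rho^2=\frac18.
\]
By Pinsker's inequality, their total variation distance is at most $1/4$.

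Assouad's lemma \cite[Theorem 2.12]{tsy} states that if neighboring vertices of a $q$-dimensional cube are within total variation $\alpha$, then every estimator of the vertex has expected Hamming error at least $q(1-\alpha)/2$ at some vertex. Apply it to the $\hat\chi$ for which $A\bx_{\hat\chi}$ is nearest to $A\hatx$. At some $\chi$ the Hamming error has mean at least $3q/8$. It never exceeds $q$, so it is at least $q/8$ with probability at least $1/4$. On that event, by the triangle inequality and (\ref{eq:ham}),
\[
\DMA(\hatx,\bx_\chi)^2\ge\frac14\,\theta^2\rho^2\,\frac q8=\frac{q\theta}{768R}\ge\frac{d}{768LR}.
\]
Since $d\ge\frac13\log_2k$, this proves the proposition when $g\le d/L$.

{\it Irregular mass.} If $g>d/L$, give frequency $1-g$ to one filled template, and frequencies $g(1+\rho\chi)/2$ and $g(1-\rho\chi)/2$ to the constant sequences, where $\chi=\pm1$. These vectors have at most three non-zero entries and irregular mass $g$. The argument above applies with $q=1$ and $\theta=g$, because $Rg\ge1$ and (\ref{eq:ham}) holds with $\ge$. It gives the lower bound $g/(768R)$. \qed
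\end{proof}

\subsection{Proof of Proposition \ref{prop:ls}}

\begin{proof}
Let $S_0$ be a template as in the previous proof, with no sites. A {\it mutation} changes $\mathtt A$ to $\mathtt G$ or $\mathtt C$ to $\mathtt T$. The database consists of $S_0$, its $n$ single mutants, and the $m=n-L+1$ double mutants at positions $(t,t+L-1)$. Every seed determines its position, so all reads are regular by Remark \ref{rem:aligned}. Choose $\bx$ with all entries positive, $x_0\ge1/2$ and $H(\bx)\le1$. The upper bound follows from (\ref{eq:block}).

Denote the columns of $A$ by $\mathbf a_0$, $\mathbf a_t$ and $\mathbf a_{t,t+L-1}$. For $1\le t\le m$ let
\[
\mathbf v_t=\frac m2\,(\mathbf a_0-\mathbf a_t-\mathbf a_{t+L-1}+\mathbf a_{t,t+L-1}).
\]
Every window other than window $t$ contains at most one of the two mutated positions, and its contributions cancel. So $\mathbf v_t$ has entries $\pm1/2$ on four reads at position $t$ and vanishes elsewhere. The $\mathbf v_t$ are orthonormal and parallel to the affine hull of $A\Delta_N$.

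The point $\bp$ lies in the relative interior of $A\Delta_N$. With probability tending to one, $A\hatx_{LS}$ is therefore the orthogonal projection of $\by$ onto that affine hull. In that case $\DMA(\hatx_{LS},\bx)^2\ge\sum_t\langle\mathbf v_t,\by-\bp\rangle^2$. For a random read $r$, the variable $\langle\mathbf v_t,\ve_r\rangle$ has second moment at least $x_0/(4m)$, and its mean is at most $1/(2m)$ in absolute value. The central limit theorem and Fatou's lemma give
\[
\liminf_{R\to\infty}R\,\E\,\DMA(\hatx_{LS},\bx)^2\ge m\Big(\frac1{8m}-\frac1{4m^2}\Big)\ge\frac1{16},
\]
since $m\ge4$. \qed
\end{proof}

\subsection{Proof of Proposition \ref{prop:noise}}

\begin{proof}
We have $Q_\eta=((1-\eta)\mathrm{Id}+\eta P)^{\otimes L}$, where $P$ is the $4\times4$ matrix with all entries $1/4$. Its operator norm is one, which gives the first inequality. The inverse of one factor is $(\mathrm{Id}-\eta P)/(1-\eta)$. Hence, entrywise,
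\[
|Q_\eta^{-1}|\le\kappa^LQ_{\eta'},\qquad\kappa=\frac{1+\eta}{1-\eta},\quad\eta'=\frac\eta{1+\eta}.
\]
Moreover $Q_{\eta'}Q_\eta=Q_{2\eta'}$, and $\kappa^{2L}\le e^{5\eta L}$ for $\eta\le1/2$.

Let $\cW$ be the set of all database reads. Given $\bx$, pass each whole sequence $S_j$ through the substitution channel with parameter $2\eta'$. List every possible output, with weight $x_j/m_j$ times its probability. This family has $\mu(r)=(Q_{2\eta'}A\bx)_r$ and $M\le2$. It also has $\cE\le4\log(1+|\cV|)\le C\log(Nn)$. Lemma \ref{lem:filter} and the minimax theorem, used as in the proof of Proposition \ref{prop:main}, give a single $U$ with $UA=A$ and
\[
\sum_r(Q_{2\eta'}A\bx)_r\norm{U\ve_r}^2\le C\log(Nn)/s\qquad\text{for all }\bx\in\Delta_N.
\]

Pad $U$ with zero columns, and set $\bz=UQ_\eta^{-1}\by$. Then $\E\bz=A\bx$. By Jensen's inequality,
\[
\norm{UQ_\eta^{-1}\ve_r}^2\le\kappa^{2L}\sum_i(Q_{\eta'})_{ir}\norm{U\ve_i}^2.
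\]
Averaging over $r$ drawn from $Q_\eta A\bx$ shows that $\E\norm{\bz-A\bx}^2\le Ce^{5\eta L}\log(Nn)/(sR)$. Projecting $\bz$ onto $A\Delta_N$ gives the required estimator. \qed
\end{proof}

\end{document}
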